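# How Much Can a Selfish Miner Earn? Tight Worst-Case Bounds under Static Stochastic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed block reward, a miner with hashrate $\alpha<1/2$ earns at most an $\alpha/(1-\alpha)$ fraction of the issuance. Bahrani, Neuder and Weinberg extended selfish mining to *static* rewards, whose distribution depends only on the time since the parent block, and computed the revenue of $\beta$-cutoff strategies. We determine how much more an arbitrary strategy can earn in the worst case. We assume one attacker, nonnegative rewards, no network delay, and the usual first-seen tie rule with any connectivity $\gamma$.

For every mean reward $\mu(t)$ with $\mu(t)/t$ nonincreasing, we find the exact supremum of the attacker's revenue. For $\mu\equiv1$ it is $\frac{\alpha(1+\alpha)}{(1-\alpha)(1-2\alpha)}$, so a 27% miner can earn more than the whole network would by mining honestly. For every family of reward distributions with at most quadratic growth, we find the worst-case revenue up to absolute constants, uniformly in $\alpha$. A unit prize of probability $p$ is worth $\Theta(\alpha\min\{p/(1-2\alpha),\,p^{2/3}\})$. These worst cases use rewards that are independent across parents and times. For transaction fees, which can be claimed only once, the exact worst-case share is $z+z^2-z^3$, where $z=\alpha/(1-\alpha)$.

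## 1 Introduction

A consensus designer needs to know how much a deviating participant can gain. For a fixed block reward there is a simple answer. Selfish mining [7] can beat honest mining, but no strategy earns more than $\alpha/(1-\alpha)$, and a perfectly connected attacker attains this bound [13].

Miners are also paid through fees and application-layer revenue. Bahrani, Neuder and Weinberg [1] model these payments as general stochastic rewards. Their method takes the distribution $F_t$ of the reward available at time $t$ after the parent block, and returns the revenue of a $\beta$-cutoff strategy. Such a strategy uses rewards to decide *whether to withhold* a block. Their model also lets a miner use rewards to decide *where to mine*. Two examples show why this matters.

**Example 1 (A whale).** A very large fee arrives and stays available until some block claims it. An attacker can keep a private lead in case such a fee appears, and can pursue it from behind if the lead runs out.

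**Example 2 (A parent-dependent lottery).** An application pays a prize when a hash of the parent block and the current value of an external feed is small. An honest miner holds one ticket at a time. An attacker holds one for every block it could still extend successfully, including orphans and its own hidden blocks.

In the second example, a minority miner can collect more than the application was designed to pay everyone. We ask how large these effects can be.

### 1.1 Related work

The closest work is [1], which builds on the fee model and cutoff strategies of [5] and leaves optimal strategies open. For fixed block rewards, Sapirshtein, Sompolinsky and Zohar [13] prove the bound above and approximate optimal policies. Lee [8] corrects and tightens their numerical upper bounds, and Sakurai, Nakai and Shudo [12] bound the threshold for incentive compatibility. For particular models of variable fees, [2, 14] use Markov decision processes and reinforcement learning. We know of no earlier revenue bound covering all strategies and all static rewards.

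Two of our tools come from the analysis of double spending. The first is the combination of a geometric pre-mined lead with a gambler's-ruin catch-up [10, 15, 9]. The second is the partition of attacker blocks by their last honest ancestor, due to Dembo et al. [6]. Those works concern attacks on a given block. Here many opportunities compete for the same hashrate. Manipulation of lotteries based on block hashes is studied in [3, 11].

### 1.2 Summary of results

All results concern the model of Section 2.

**Our first result is the exact worst-case revenue for a given mean reward** (Theorem 11). If $\mu(t)/t$ is nonincreasing, the supremum over static rewards with mean $\mu$, and over strategies, is

$$U_\alpha(\mu)=\frac{\alpha}{(1-\alpha)^2}\int_0^\infty\mu(t)\,(1+\alpha\theta t)\,e^{-\theta t}\,dt,\qquad \theta=\frac{1-2\alpha}{1-\alpha}.$$

Consequently, $\beta$-cutoff strategies can be beaten by an unbounded factor. Moreover, no method that sees only the distributions $F_t$ can approximate optimal revenue within a constant factor (Corollary 12). We also find the exact worst case for transaction fees (Theorem 13).

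**Our second result is the worst-case revenue for given reward distributions, up to absolute constants** (Theorem 17). For rewards $R(t)$ of at most quadratic growth it is $\Theta(\alpha\Lambda)$, where $\Lambda$ solves

$$\Lambda=\int_0^{1/(1-2\alpha)}\mathbb E\big[(R(t)-\Lambda t^2)^+\big]\,dt.$$

The main ingredient is a bound on the squared gaps in the canonical chain. It holds however many forks the attacker maintains, and it does not deteriorate as $\alpha\to1/2$ (Lemma 14). Section 6 derives the $p^{2/3}$ law. It also shows that a time-independent reward has bounded worst-case revenue over $\alpha<1/2$ exactly when its $3/2$-th moment is finite.

## 2 Preliminaries and model

We use the Nakamoto Consensus Game of [1], with one attacker of hashrate $\alpha\in(0,1/2)$. Throughout,

$$z=\frac{\alpha}{1-\alpha},\qquad \delta=1-2\alpha,\qquad \theta=1-z=\frac{\delta}{1-\alpha}.$$

### 2.1 The game

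**Blocks.** Blocks are numbered in order of creation. Genesis is block $0$ and counts as honest. The creation times $t_n$ form a Poisson process of rate $\rho$. Independently, block $n$ belongs to the attacker ($\xi_n=1$) with probability $\alpha$, and is otherwise honest ($\xi_n=-1$). Put $S_n=\xi_1+\dots+\xi_n$. Let $A(i,j)$ and $H(i,j)$ count the attacker and honest blocks created strictly between $i$ and $j$. All remaining randomness $r$, including private and tie-breaking coins, is independent of $(\vec t,\vec\xi)$.

**Miner strategies.** Honest miners extend a highest public block, claim all available rewards, and publish at once. The attacker may extend any block and publish at any time. Publishing a block also publishes its ancestors. The attacker selects a parent $a_n<n$ after seeing the rewards available at time $t_n$, but without knowing $\xi_n,\xi_{n+1},\dots$. If $\xi_n=1$, block $n$ extends $a_n$.

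**Ties.** We allow any tie rule with the following property.

> **(T)** Honest miners never directly extend an attacker block that was created when a block of at least its height was already public.

This includes the rules of [7, 13] for every $\gamma\in[0,1]$.

**Difficulty adjustment.** A strategy and a rate $\rho$ are *calibrated* if the public height grows at rate $1$ almost surely. In the notation of [1], $\rho=1/(1-\lambda)$, where $\lambda$ is the orphan rate. Every honest block raises the public height, and the height never exceeds the number of blocks. Hence

$$1\le\rho\le\rho^*:=\frac1{1-\alpha}<2.$$

**Revenue.** The *credited chain* at time $t$ is the most recent unique longest public chain. Let $\mathrm{REWARD}^t$ be the attacker's reward on it, and put $\mathrm{Rev}=\mathbb E[\liminf_t \mathrm{REWARD}^t/t]$. We write $\mathrm{OPT}_\alpha$ for the supremum of $\mathrm{Rev}$ over calibrated pairs.

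### 2.2 Notes on model

Property (T) excludes uniform tie-breaking and miners who can be bribed to prefer a late block. It is needed only for upper bounds, because our strategies never create public ties. We allow randomized strategies. The only construction that uses randomization is in Appendix A.2, where it splits atoms of a distribution.

## 3 Reward functions: properties and examples

Let $X_{ij}\ge0$ be the largest reward that block $j$ can claim if it extends block $i$.

**Definition 3 (Static rewards).** Rewards are *static* with distributions $(F_t)_{t>0}$ if, under every strategy, $X_{ij}$ has law $F_{t_j-t_i}$ conditionally on $(\vec t,\vec\xi)$. We write $R(t)$ for a variable with law $F_t$, and $\mu(t)=\mathbb E R(t)$.

This is the only feature of the definition in [1] that our upper bounds use. It leaves the joint law of different rewards open. If everyone is honest, the network earns $\int_0^\infty\mu(t)e^{-t}dt$ per unit time.

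**Definition 4 (Independent rewards).** Let $q_t:(0,1)\to[0,\infty)$ be the nonincreasing quantile function of $F_t$. The *independent version* of $(F_t)$ has $X_{ij}=q_{t_j-t_i}(V_{ij})$, where the $V_{ij}$ are independent uniform variables, independent of $(\vec t,\vec\xi)$.

Thus each pair of a parent and a current time receives a fresh draw. The draw is independent of the existing blocks, so these rewards are also static in the sense of [1].

**Definition 5 (Accruing fees).** Rewards are *accruing fees* if $X_{ij}=\Phi(t_j)-\Phi(t_i)$, where $\Phi$ is a nondecreasing process determined by $r$ and $\mathbb E\Phi(t)=t$.

**Definition 6 (At most quadratic growth).** A family $(F_t)$ has *at most quadratic growth* if $R(t)/t^2$ is stochastically nonincreasing in $t$ and $\int_0^1\mu(t)\,dt<\infty$.

**Example 7.** The combined reward of [1], $\hat R(t)=C+t+E\cdot\mathrm{Bernoulli}(p)$, has at most quadratic growth. So does $X_{ij}=(W_{t_j}-W_{t_i})^2$ for a Brownian motion $W$, a quadratic model of the discrete arbitrage profits discussed in [1].

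Let $\mathcal E_N$ be the set of parent–child pairs $(i,j)$ on the credited chain at time $t_N$ for which $j$ is an attacker block. For a nonnegative array $Y$, define

$$\langle Y\rangle_N=\frac{\rho}{N}\,\mathbb E\sum_{(i,j)\in\mathcal E_N}Y_{ij}.$$

Since $t_N/N\to1/\rho$, Fatou's lemma gives

$$\mathrm{Rev}\le\sup_N\,\langle X\rangle_N.\tag{1}$$

## 4 Selfish mining with a given mean reward

We first count every reward that some strategy could make canonical. We then show that, when rewards are rare, one strategy collects almost all of them.

### 4.1 Which rewards are within reach

A *run* is a maximal path of consecutive attacker blocks on a credited chain. Its *root* is the honest parent of its first block.

**Lemma 8 (Runs must win their race).** A run of $\ell$ blocks with root $s$ and last block $u$ satisfies $\ell\ge H(s,u)+1$.

*Proof.* Block $u$ either has an honest child or is the tip of a unique longest public chain. In both cases it is higher than every honest block created before it, by (T) in the first case. Honest heights strictly increase, so one of those honest blocks is at least $H(s,u)$ above $s$. ∎

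Put $P_i=0$ if $i$ is honest, and $P_i=\max_{0\le s<i}(S_i-S_s)$ otherwise. Put $Q_j=\sup_{u\ge j}(S_u-S_j)$. Call $(i,j)$ *feasible* if

$$\xi_j=1\quad\text{and}\quad P_i+Q_j\ge H(i,j).\tag{2}$$

**Lemma 9 (Counting feasible pairs).** Let $K(x)=(1+\alpha x)e^{-x}$. For static rewards, every strategy, and every $N$,

$$\langle X\rangle_N\le\Psi(\rho,\mu):=\alpha\rho^2\int_0^\infty\mu(t)K(\delta\rho t)\,dt.$$

*Proof.* Let $(i,j)\in\mathcal E_N$, and let the run containing $j$ have root $s$ and last block $u$. The run contains no block created strictly between $i$ and $j$. Lemma 8 therefore gives

$$(S_i-S_s)+(S_u-S_j)\ge H(i,j).$$

If $i$ is honest then $s=i$. So $(i,j)$ is feasible in either case.

Let $G,G'$ be independent with $\Pr[G\ge n]=\Pr[G'\ge n]=z^n$ for integers $n\geq 0$. By gambler's ruin, $Q_j$ has the law of $G$. By time reversal, $P_i$ increases stochastically to a variable $P$ that equals $1+G'$ with probability $\alpha$ and $0$ otherwise. With $P$ independent of $G$,

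$$\kappa(n):=\Pr[P+G\ge n]=z^n+\sum_{l=0}^{n-1}\theta z^l\cdot\alpha z^{n-l-1}=z^n+n\alpha\theta z^{n-1}.$$

Feasibility depends only on $\vec\xi$, so Definition 3 lets us replace $X_{ij}$ by $\mu(t_j-t_i)$ in the expected sum over feasible pairs. The variables $P_i$, $(\xi_{i+1},\dots,\xi_j)$, $Q_j$ and $\vec t$ are independent. The contribution of each $i<N$ is therefore at most

$$\alpha\sum_{k\ge1}\mathbb E[\mu(t_k)]\;\mathbb E[\kappa(H(0,k))]
=\alpha\rho\int_0^\infty\mu(t)\,\mathbb E\big[\kappa\big(\mathrm{Poisson}((1-\alpha)\rho t)\big)\big]\,dt.\tag{3}$$

The equality holds because attacker and honest blocks form independent Poisson processes. Finally, $\mathbb E\kappa(\mathrm{Poisson}(x))=(1+\alpha\theta x)e^{-\theta x}$ and $\theta(1-\alpha)=\delta$. So (3) equals $\Psi(\rho,\mu)/\rho$. ∎

### 4.2 A strategy that attains the bound

**Definition 10 (Stockpiling).** Play proceeds in rounds of $N$ created blocks. Hidden blocks from earlier rounds are abandoned. Within a round, the attacker acts as follows.

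1. Until it commits, it publishes nothing and extends a highest block among the public blocks and its own blocks from this round.
2. Once it commits to a branch, it extends only that branch. It publishes the branch as soon as the branch contains the prize and is higher than the public chain.
3. After publishing, it publishes nothing else in the round.

The prize and the commitment rule depend on the reward and are given below. A published prize is never reverted, since all later published blocks descend from it. Number the blocks of a round $1,\dots,N$ and restart $S$ at $0$. Before commitment, the attacker's lead over the public chain is

$$d_n=\max(d_{n-1}+\xi_n,0)=\max_{0\le s\le n}(S_n-S_s).\tag{4}$$

**Theorem 11.** Let $\mu:(0,\infty)\to(0,\infty)$ have $\mu(t)/t$ nonincreasing. For every $\alpha<1/2$ and every tie rule satisfying (T), the supremum of $\mathrm{OPT}_\alpha$ over static rewards with mean $\mu$ is $U_\alpha(\mu)$. It is approached by the independent version of $R(t)=\mu(t)\,\mathrm{Bernoulli}(p)/p$ as $p\to0$. In particular, for $\mu(t)=c+bt$ with $b,c\ge0$,

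$$U_\alpha(\mu)=c\,\frac{\alpha(1+\alpha)}{(1-\alpha)(1-2\alpha)}+b\,\frac{\alpha(1+2\alpha)}{(1-2\alpha)^2}.$$

*Proof.* We have $\Psi(\rho,\mu)=\alpha\int_0^\infty\rho\,\mu(x/\rho)K(\delta x)\,dx$. This is nondecreasing in $\rho$ by the hypothesis on $\mu$. So (1) and Lemma 9 give $\mathrm{OPT}_\alpha\le\Psi(\rho^*,\mu)=U_\alpha(\mu)$.

For the lower bound, write $X_{ij}=\mu(t_j-t_i)B_{ij}/p$ with independent Bernoulli$(p)$ tickets $B_{ij}$. Use stockpiling with $N=\lfloor p^{-1/3}\rfloor$, with the following commitment rule. If the attacker is uncommitted and $B_{ij}=1$ for some $1\le i<j$ in the round, it takes the least such $i$ as the parent for block $j$. If it finds block $j$, it commits to that branch, and $j$ is the prize.

*Calibration.* The rounds are independent and identically distributed. The height gained in a round depends only on miners and tickets, so its mean $N\phi$ does not depend on $\rho$. The gain lies between the number of honest blocks and $N$, and equals the former if no ticket wins. Hence $1-\alpha\le\phi\le1-\alpha+pN^2$. The rate $\rho=1/\phi$ is calibrated, and it tends to $\rho^*$ as $p\to0$.

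*Revenue.* The ticket $B_{ij}$ is the only winning ticket of its round with probability at least $p(1-pN^2)$. Suppose this happens and $\xi_j=1$. By (4), block $i$ was exactly $P_i$ above the public height just after its creation. Until publication, the branch through $j$ therefore has lead

$$P_i-H(i,j)+1+S_u-S_j$$

after block $u\ge j$. So the prize is collected exactly when (2) holds with the supremum in $Q_j$ restricted to $u\le N$. Let $f_{ij}$ be the probability of this restricted version of (2). The strong law of large numbers gives

$$\mathrm{Rev}\ge(1-pN^2)\,\frac\rho N\sum_{1\le i<j\le N}\mathbb E[\mu(t_j-t_i)]\,f_{ij}.$$

For fixed $k=j-i$, we have $f_{ij}\to\alpha\,\mathbb E\kappa(H(0,k))$ as $i$ and $N-j$ tend to infinity. The Erlang density of $t_j-t_i$ converges pointwise as $\rho\to\rho^*$. Fatou's lemma and (3) now give $\liminf_{p\to0}\mathrm{Rev}\ge\Psi(\rho^*,\mu)$.

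The last formula follows from $\int_0^\infty K(x)\,dx=1+\alpha$ and $\int_0^\infty xK(x)\,dx=1+2\alpha$. ∎

**Corollary 12 (Distributions do not determine revenue).** Consider two versions of $R(t)=\mathrm{Bernoulli}(p)/p$: the independent version, and the version $X_{ij}=B_j/p$ with one independent ticket per block. In the second, $\mathrm{OPT}_\alpha\le z$. Every calibrated $\beta$-cutoff strategy earns at most $z$ in both. In the first,

$$\lim_{p\to0}\mathrm{OPT}_\alpha=\frac{1+\alpha}{1-2\alpha}\cdot z.$$

*Proof.* In the second version, summing over all attacker blocks gives $\langle X\rangle_N\le\alpha\rho\le z$. A $\beta$-cutoff strategy chooses its parent without consulting the current tickets. In both versions each new block then receives a fresh ticket, so play has the same law. The limit is Theorem 11. ∎

### 4.3 Transaction fees

An attacker cannot increase the total of accruing fees. It can, however, take more than the share $z$ that bounds its share of blocks.

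**Theorem 13.** For every $\alpha<1/2$ and every tie rule satisfying (T), the supremum of $\mathrm{OPT}_\alpha$ over accruing fees is

$$z+z^2-z^3=1-\frac{(1-2\alpha)^2}{(1-\alpha)^3}.$$

It is approached by fees of size $1/p$ arriving as a Poisson process of rate $p\to0$.

The proof is in Appendix A.1. Near $\alpha=1/2$, honest miners keep a share of order $\delta$ of the blocks in the worst case, but only of order $\delta^2$ of the fees.

## 5 Selfish mining with given reward distributions

The bound $U_\alpha$ diverges as $\alpha\to1/2$, but approaching it requires increasingly rare prizes. For fixed distributions, opportunities compete: an attacker who pursues one must pass up others. This section measures that cost.

### 5.1 The cost of extending an old block

A canonical pair $(i,j)$ leaves the $A(i,j)$ attacker blocks between them off the chain. The next lemma shows that the attacker has a linear budget for the *squares* of these losses.

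**Lemma 14 (Quadratic budget).** For every $\alpha<1/2$, every strategy, and every $N$,

$$\mathbb E\sum_{(i,j)\in\mathcal E_N}A(i,j)^2\le52N.$$

*Proof.* Let $\mathcal F_n=\sigma(\vec t,r,\xi_1,\dots,\xi_n)$. For $0\le s<n\le N$, let $I_n^s$ indicate that $s$ is the last honest block on the path from genesis to $a_n$, inclusive. Then $I_n^s$ is $\mathcal F_{n-1}$-measurable and $\sum_sI_n^s=1$. For $n\ge s$, define

$$M_n^s=\sum_{l=s+1}^nI_l^s(\xi_l+\delta),\qquad
Y_n^s=\sum_{l=s+1}^n(1-I_l^s)\big(\mathbf 1[\xi_l=1]-2\cdot\mathbf 1[\xi_l=-1]\big).$$

Let $\bar M^s,\bar Y^s\ge0$ be their maxima over $s\le n\le N$.

Since $\mathbb E\xi_l=-\delta$, each $M^s$ is a martingale. Doob's inequality gives

$$\sum_s\mathbb E(\bar M^s)^2\le4\sum_s\sum_n\mathbb E I_n^s=4N.$$

Since $\frac32\alpha+\frac49(1-\alpha)<1$, the process $(3/2)^{Y^s}$ is a supermartingale. Hence $\Pr[\bar Y^s\ge y]\le(2/3)^y$, and

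$$\mathbb E(\bar Y^s)^2\le\sum_{y\ge1}(2y-1)(2/3)^y=10.$$

Now take a run of length $\ell$, with root $s$ and last block $u$. Among the steps $n\in(s,u]$, let $A_1,H_1$ count attacker and honest blocks with $I_n^s=1$. Let $A_0,H_0$ count those with $I_n^s=0$. Every block of the run is counted in $A_1$, so Lemma 8 gives

$$H_0+H_1\le\ell\le A_1,\qquad\text{and hence}\qquad H_0\le A_1-H_1\le M_u^s.$$

The sum of $A(i,j)$ over the pairs of this run is $w=A_0+A_1-\ell$. It satisfies

$$w\le(A_1-H_1)+H_0+(A_0-2H_0)\le2\bar M^s+\bar Y^s.$$

The run thus contributes at most $w^2\le8(\bar M^s)^2+2(\bar Y^s)^2$ to the sum in the lemma. Distinct runs have distinct roots $s<N$, so the expected total is at most $32N+20N$. ∎

**Lemma 15 (Squared time gaps).** Let $\Delta_{ij}=t_j-t_i$. Every calibrated pair satisfies $\langle\Delta^2\rangle_N\le85000\,\alpha$ for all $N$.

*Proof.* For $\alpha<1/4$, Lemma 9 with $\mu(t)=t^2$ gives the bound $\alpha(2+6\alpha)/(\rho\delta^3)\le28\alpha$.

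Let $\alpha\ge1/4$. Let $T_{i,k}$ be the time from block $i$ to the $k$-th later attacker block, and put $Z_i=\sup_{k\ge0}(T_{i,k}-8k)$. The increments of $T_{i,k}$ are exponential with rate $\alpha\rho\ge1/4$. Since $2/e<1$, the process $e^{(T_{i,k}-8k)/8}$ is a supermartingale. So $\Pr[Z_i\ge x]\le e^{-x/8}$ and $\mathbb EZ_i^2\le128$.

For $(i,j)\in\mathcal E_N$ we have $\Delta_{ij}\le8A(i,j)+8+Z_i$, and each $i$ occurs at most once. By Lemma 14,

$$\langle\Delta^2\rangle_N\le2\cdot3\,(64\cdot52+64+128)=21120\le85000\,\alpha.\qquad∎$$

### 5.2 Worst-case attacker rewards

**Definition 16 (Reward index).** For a family of at most quadratic growth, put

$$L=1/\delta,\qquad\mu_g(t)=\mathbb E(R(t)-gt^2)^+,\qquad J(g)=\int_0^L\mu_g(t)\,dt.$$

The function $J$ is finite, continuous and nonincreasing on $[0,\infty)$. The *index* $\Lambda_\alpha$ is the unique $g\ge0$ with $J(g)=g$.

For intuition, recovering from a deficit of order $t\le L$ takes time of order $t^2$. An attacker who earns at rate $g$ should therefore charge such an attempt about $gt^2$.

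**Theorem 17.** There are absolute constants $c_1,c_2>0$ with the following property. Let $\alpha<1/2$, let the tie rule satisfy (T), and let $(F_t)$ have at most quadratic growth. Then:

1. every static reward with these distributions has $\mathrm{OPT}_\alpha\le c_2\,\alpha\Lambda_\alpha$;
2. the independent version has $\mathrm{OPT}_\alpha\ge c_1\,\alpha\Lambda_\alpha$.

*Proof of 1.* Let $g=\Lambda_\alpha$ and split

$$X_{ij}\le g\Delta_{ij}^2+(X_{ij}-g\Delta_{ij}^2)^+.$$

By Lemma 15, the first term contributes at most $85000\,\alpha g$ to $\langle X\rangle_N$.

The second term is a static reward with mean $\mu_g$. Since $K$ is decreasing and $1\le\rho\le2$, Lemma 9 bounds its contribution by $4\alpha\int_0^\infty\mu_g(t)K(t/L)\,dt$. The integral over $[0,L]$ is at most $J(g)$. Because $\mu_g(t)/t^2$ is nonincreasing, we have $J(g)\ge L\mu_g(L)/3$, and

$$\int_L^\infty\mu_g(t)K(t/L)\,dt\le L\mu_g(L)\int_0^\infty x^2(1+x/2)e^{-x}dx=5L\mu_g(L)\le15J(g).$$

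So the second term contributes at most $64\alpha J(g)=64\alpha g$. By (1), we may take $c_2=10^5$. ∎

Part 2 is proved in Appendix A.2. We have not optimized the constants.

## 6 Selfish mining with specific reward sources

In Corollaries 18 and 19, *worst-case revenue* is the supremum of $\mathrm{OPT}_\alpha$ over static rewards with the stated distributions. All constants in $\Theta(\cdot)$ are absolute.

### 6.1 Block rewards, fees and Bernoulli rewards

**Corollary 18.** The worst-case revenue of $E\cdot\mathrm{Bernoulli}(p)$ is $\Theta(\alpha E\min\{p/\delta,\,p^{2/3}\})$. That of $\hat R(t)=C+t+E\cdot\mathrm{Bernoulli}(p)$ is

$$\Theta\Big(\alpha\Big(1+C+E\min\Big\{\frac{p}{1-2\alpha},\,p^{2/3}\Big\}\Big)\Big).$$

*Proof.* Let $g$ be the index of the Bernoulli reward, with $pE>0$, and put $T=\min\{L,\sqrt{E/g}\}$. Then $g=p(ET-gT^3/3)$, which lies between $\frac23pET$ and $pET$. Solving gives

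$$\tfrac23E\min\{pL,p^{2/3}\}\le g\le E\min\{pL,p^{2/3}\}.$$

The case $p=1$ covers the constant $C$. For $R(t)=t$ we have $\frac12-\frac g3\le J(g)\le\frac1{6g^2}$, so the index lies in $[3/8,1]$. The index is monotone in the reward, and it is subadditive because $(x+y)^+\le x^++y^+$. The index of $\hat R$ therefore lies between the maximum and the sum of these three indices. Apply Theorem 17. ∎

Thus a minority miner can place a probability-$p$ event on the chain at a rate of order $p^{2/3}$, and no faster.

### 6.2 A moment criterion

**Corollary 19.** Let $R(t)=t^aX$, where $0\le a<2$, $X\ge0$ and $\mathbb EX<\infty$. Put $\nu=3/(2-a)$. The supremum of the worst-case revenue over $\alpha<1/2$ is $\Theta\big((\mathbb EX^\nu)^{1/\nu}\big)$. In particular, it is finite if and only if $\mathbb EX^\nu<\infty$.

*Proof.* For $g>0$, direct integration gives

$$\int_0^\infty\mathbb E(t^aX-gt^2)^+dt=\frac{g\,\mathbb E(X/g)^\nu}{3\nu-3}.$$

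As $\alpha\uparrow1/2$, $J(g)$ increases to this value. Since $\Lambda_\alpha>g$ exactly when $J(g)>g$, the index increases to $(3\nu-3)^{-1/\nu}(\mathbb EX^\nu)^{1/\nu}$. The prefactor lies in $[1/2,1]$ for $\nu\ge3/2$. Apply Theorem 17. ∎

The critical moment is $3/2$ for time-independent rewards and $3$ for rewards proportional to time. The Brownian arbitrage reward of Example 7 has all moments. Its revenue is therefore bounded by an absolute constant, even for an attacker who selects parents after observing prices.

### 6.3 Numerical results and discussion

The table evaluates the exact bounds. In each row, an entirely honest network earns $1$, and honest mining pays the attacker $\alpha$.

| Reward class | $\alpha=0.1$ | $\alpha=1/4$ | $\alpha=1/3$ | $\alpha=0.4$ |
|---|---|---|---|---|
| Fixed block reward, $\gamma=1$ [13] | 0.111 | 0.333 | 0.500 | 0.667 |
| Accruing fees (Theorem 13) | 0.122 | 0.407 | 0.625 | 0.815 |
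| Static, $\mu(t)=1$ (Theorem 11) | 0.153 | 0.833 | 2.000 | 4.667 |
| Static, $\mu(t)=t$ (Theorem 11) | 0.188 | 1.500 | 5.000 | 18.000 |

The last three rows are tight even for $\gamma=0$. The third exceeds $1$ when $\alpha>2-\sqrt3\approx0.268$, and the fourth when $\alpha>(5-\sqrt{17})/4\approx0.219$. These are worst cases over reward functions, and should not be read as estimates for present-day Bitcoin.

## 7 Conclusion and future work

Static rewards can be worth far more to an attacker than cutoff strategies suggest. Under our growth conditions, **the mean reward determines the worst case exactly**, and **the reward distributions determine it up to absolute constants**. Three questions remain.

*Sharper constants.* The constants in Theorem 17 are too large for numerical use. What is the leading constant in the $p^{2/3}$ law?

*Specific correlations.* Corollary 12 shows that optimal revenue depends on how rewards on different parents are related. The exact optimum for Brownian arbitrage is open.

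*Predictable leaders.* Lemma 14 uses the fact that the attacker chooses a parent before learning who finds the block. This fails in some Proof-of-Stake protocols [4], and it would be useful to know how the bound changes there.

## References

1. M. Bahrani, M. Neuder, S. M. Weinberg. Selfish mining under general stochastic rewards. AFT 2025. arXiv:2502.20360.
2. R. Bar-Zur, A. Abu-Hanna, I. Eyal, A. Tamar. WeRLman: To tackle whale (transactions), go deep (RL). IEEE S&P 2023.
3. J. Bonneau, J. Clark, S. Goldfeder. On Bitcoin as a public randomness source. IACR ePrint 2015/1015.
4. J. Brown-Cohen, A. Narayanan, A. Psomas, S. M. Weinberg. Formal barriers to longest-chain proof-of-stake protocols. EC 2019.
5. M. Carlsten, H. Kalodner, S. M. Weinberg, A. Narayanan. On the instability of Bitcoin without the block reward. CCS 2016.
6. A. Dembo, S. Kannan, E. N. Tas, D. Tse, P. Viswanath, X. Wang, O. Zeitouni. Everything is a race and Nakamoto always wins. CCS 2020.
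7. I. Eyal, E. G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. FC 2014.
8. S. Lee. Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies. arXiv:2612.24760.
9. J. Li, D. Guo, L. Ren. Close latency–security trade-off for the Nakamoto consensus. AFT 2021.
10. S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.
11. C. Pierrot, B. Wesolowski. Malleability of the blockchain's entropy. Cryptography and Communications 10, 211–233.
12. A. Sakurai, T. Nakai, K. Shudo. Near-tight theoretical bounds for incentive compatibility in Bitcoin mining. arXiv:2607.24415.
13. A. Sapirshtein, Y. Sompolinsky, A. Zohar. Optimal selfish mining strategies in Bitcoin. FC 2016.
14. R. Sarenche, A. Aghabagherloo, S. Nikova, B. Preneel. Bitcoin under volatile block rewards: How mempool statistics can influence Bitcoin mining. arXiv:2411.11702.
15. Y. Sompolinsky, A. Zohar. Bitcoin's security model revisited. arXiv:1605.09193.

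## A Omitted proofs

### A.1 Proof of Theorem 13

**Upper bound.** A run with root $s$ and last block $u$ claims at most $\Phi(t_u)-\Phi(t_s)$. So the attacker receives fees from $(t_{n-1},t_n]$ only if some run has $s<n\le u$. By Lemma 8, such a run has $S_u-S_s\ge1$.

Let $j$ be the first attacker block with $j\ge n$. Then $j\le u$ and $S_j-S_{n-1}=1-(j-n)$. Therefore

$$\max_{0\le s<n}(S_{n-1}-S_s)+Q_j\ge j-n.\tag{5}$$

The three variables in (5) are independent. The first increases stochastically to $G'$ as $n\to\infty$. The second has the law of $G$. The third equals $h$ with probability $\alpha(1-\alpha)^h$. Since $\Pr[G+G'\ge h]=z^h(1+h\theta)$, the probability of (5) increases to

$$\alpha\sum_{h\ge0}\alpha^h(1+h\theta)=z+\theta z^2=z+z^2-z^3.$$

The fees in the interval have mean $1/\rho$ and are independent of $\vec\xi$. Summing over $n\le N$ and applying (1) gives the bound.

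**Lower bound.** Let whales of size $1/p$ arrive at Poisson rate $p$. Use stockpiling with $N=\lfloor p^{-1/3}\rfloor$. When the first whale of a round arrives, commit to the branch currently being extended. The prize is the attacker's next block, which claims the whale.

Suppose the whale arrives in $(t_{n-1},t_n]$. By (4), it is collected exactly when $j\le N$ and (5) holds with $Q_j$ restricted to the round. The probability $f_n$ of this event tends to $z+z^2-z^3$ as $n$ and $N-n$ tend to infinity.

The first whale falls in interval $n$ with probability $\eta(1-\eta)^{n-1}$, where $\eta=p/(p+\rho)$, independently of $\vec\xi$. The mean height gain per block, $\phi(\rho)\in[1-\alpha,1]$, is therefore continuous in $\rho$. By the intermediate value theorem, some $\rho\in[1,\rho^*]$ has $\rho\phi(\rho)=1$ and is calibrated. At this rate, the strong law over rounds gives

$$\mathrm{Rev}\ge\frac{\rho\eta}{p}\cdot\frac1N\sum_{n=1}^N(1-\eta)^{n-1}f_n.$$

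As $p\to0$, we have $\rho\eta/p\to1$ and $N\eta\to0$. So the right side tends to $z+z^2-z^3$. ∎

### A.2 Proof of Theorem 17, part 2

Put $g=\Lambda_\alpha$. Honest mining earns $\alpha\int_0^\infty\mu(t)e^{-t}dt$. If $\alpha<1/4$, then $L<2$, and this is at least $\alpha e^{-2}J(0)\ge\alpha e^{-2}g$. If $\int_0^1\mu\ge g/2$, it is at least $\alpha g/(2e)$. We may therefore assume

$$\alpha\ge1/4\qquad\text{and}\qquad\int_1^L\mu_g(t)\,dt\ge g/2.$$

Below, $k$ ranges over the integers in $[1,L]$.

**Step 1: choosing which prizes to pursue.** On $[k,k+1]$ we have $\mu_g(t)\le4\mu_g(k)$, so $\sum_k\mu_g(k)\ge g/8$. Put $b_k=\Pr[R(k)>gk^2]$ and $D=\sum_kk^2b_k$. Then

$$\sum_k\int_0^{b_k}q_k(v)\,dv=\sum_k\mu_g(k)+gD\ge\frac{g(1+D)}8.$$

Set $\pi_k=b_k/(4(1+D))$. Since $q_k$ is nonincreasing,

$$\sum_kk^2\pi_k\le\frac14,\qquad\sum_k\int_0^{\pi_k}q_k(v)\,dv\ge\frac g{32}.\tag{6}$$

We may assume that the attacker observes $V_{ij}$. Indeed, it can sample a replacement from the conditional law of $V_{ij}$ given $X_{ij}$ and $\Delta_{ij}$, which preserves the joint law.

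**Step 2: the strategy.** A pair $(i,j)$ with $i\ge1$ and $k=j-i\le L$ is a *target* if $\xi_i=-1$, $\xi_j=1$ and $V_{ij}<\pi_k$. Its *window* is $[j,\tau]$, where $\tau$ is the first $n>j$ with $|S_n-S_j|=k$. A target is:

- *clear* if no other target's window contains $j$;
- *winning* if it is clear and $S_\tau=S_j+k$;
- *safe* if it is winning and no pair with $i'<\tau<j'$ and $j'-i'\le L$ has $V_{i'j'}<\pi_{j'-i'}$.

Windows of clear targets are disjoint. Before learning $\xi_j$, the attacker knows whether $\xi_j=1$ would create a clear target $(i,j)$. If so, it mines on $i$. If it finds block $j$, it extends that branch throughout the window. If the target wins, then at $\tau$ it publishes just enough of the branch to exceed the public height by one. It publishes nothing else.

This publication is possible. By induction, the public height rises by at most one per created block. So the branch trails by less than $k$ at step $j$, and it leads after gaining $k$. The published part contains $j$, because $i$ is already public.

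The prize of a safe target is never reverted. Every later published branch forks from an honest block created after $\tau$. By induction, all such blocks descend from $j$.

**Step 3: a target is safe with constant probability.** Write $z=e^{-2x}$, so that $\tanh x=\delta$. Gambler's ruin and Wald's identity give

$$\Pr[S_\tau=S_j+k]=\frac{z^k}{1+z^k}\ge\frac1{10},\qquad
\mathbb E[\tau-j]=\frac{k\tanh(kx)}{\tanh x}\le k^2.\tag{7}$$

The first bound uses $z^k\ge z^{1/\delta}\ge1/9$ for $\delta\le1/2$. The second uses subadditivity of $\tanh$.

Condition on $(i,j)$ being a target, on $V_{ij}$, and on $\vec t$. Another target ends at $j$ with probability at most $\sum_k\pi_k\le1/4$.

Next consider targets $(i',j')$ with $j'<j$ whose windows contain $j$. By (6) and (7), their unconditional expected number is at most

$$\alpha(1-\alpha)\sum_k\pi_kk^2\le\alpha(1-\alpha)/4.$$

Their number depends only on $\xi_1,\dots,\xi_{j-1}$ and on draws $V_{i'j'}$ with $j'<j$. So the only relevant part of the conditioning is $\xi_i=-1$, which has probability $1-\alpha$. The conditional expected number is thus at most $\alpha/4$. Hence the target is clear with probability at least $1/2$.

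The walk after $j$ is independent of these events, so a clear target wins with probability at least $1/10$. Draws $V_{i'j'}$ with $j'>\tau$ are still fresh. A winning target therefore fails to be safe with probability at most $\sum_kk\pi_k\le1/4$. Altogether, the target is safe with conditional probability at least $3/80$.

**Step 4: calibration.** Extend the i.i.d. sequence $\big(\xi_n,\ t_n-t_{n-1},\ (V_{n-k,n})_k\big)$ to all $n\in\mathbb Z$, and drop the restriction $i\ge1$. The indicator that a winning target ends at $j$ is then a stationary ergodic sequence in $j$. So is the reward of a safe target ending at $j$, taken as zero if there is none. By (7), almost surely only finitely many added targets have windows reaching positive indices. These sequences therefore agree with the actual ones for all large $j$.

The public height equals the number of honest blocks plus the number of completed winning windows. At most one clear window is open at a time. By the ergodic theorem, the height per created block converges to a constant $\phi\in[1-\alpha,1]$. Targets do not depend on creation times, so $\phi$ does not depend on $\rho$. Thus $\rho=1/\phi\in[1,2]$ is calibrated.

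**Step 5: revenue.** For $j-i=k$, write $\Delta_{ij}=\Gamma_k/\rho$, where $\Gamma_k$ is a sum of $k$ independent standard exponentials. When $\Gamma_k\le k$, Definition 6 gives

$$q_{\Delta_{ij}}(v)\ge(\Delta_{ij}/k)^2q_k(v)\ge\tfrac14(\Gamma_k/k)^2q_k(v).$$

The numbers $\mathbb E[(\Gamma_n/n)^2\mathbf 1[\Gamma_n\le n]]$ are positive, and they tend to $1/2$ by the central limit theorem. Their infimum over $n\ge1$ is therefore an absolute constant $c_0>0$.

The stationary reward sequence is integrable, by Definition 6. So the reward in the one possibly unfinished window at step $n$ is $o(n)$ almost surely. The ergodic theorem, Step 3 and (6) now give

$$\mathrm{Rev}\ge\rho\,\alpha(1-\alpha)\cdot\frac3{80}\cdot\frac{c_0}4\sum_k\int_0^{\pi_k}q_k(v)\,dv\ge\frac{3c_0}{20480}\,\alpha g.\qquad∎$$
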